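# Learning from Label Proportions with Sinkhorn Weights: Sharp Error Bounds Independent of the Bag Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), a classifier is trained on bags of $K$ instances for which only the counts of the $C$ classes are observed. The risk-consistent method of Kobayashi, Mukuta and Harada weights each candidate label by its posterior probability given the counts. These weights are expensive to compute, and the approximation proposed for them has no guarantee. We ask how far they can be from the Sinkhorn pseudo-labels that the same study uses as a baseline, and we answer this up to a universal constant. For $K\ge C\ge 2$, the worst-case total variation error, summed over the whole bag, is $\Theta(\min\{C^2,\sqrt{KC}\})$, and it never exceeds $C(C-1)$. The worst-case summed Kullback–Leibler error is $\Theta(C)$. No assumption is made on the class probabilities. We also estimate the bag log-likelihood within $9C$, which approximates any nonnegative permanent with $C$ distinct columns within a factor $e^{O(C)}$. In contrast, the multinomial approximation of the weights can have error of order $K$ with two classes.

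## 1 Introduction

LLP is a form of weakly supervised learning in which the labels in a bag are revealed only as a multiset. Many multiclass methods convert this multiset into a weight for each instance and label, and then minimize a weighted supervised loss.

Kobayashi et al. [1] showed that using posterior label probabilities as the weights reproduces the supervised risk. This is their RC method. Its weights cost $O(K^C)$ to compute, and their experiments use the exact weights only up to $K=8$. For larger bags they introduced a heuristic multinomial approximation, RC_Approx, measured its distance from the exact weights numerically, and left an approximation with guarantees as future work. They also compared against optimal transport (OT) pseudo-labels [2, 3] with entropy factor $1$, for which they noted the absence of a statistical justification.

We show that this baseline is itself an approximation of RC with a strong guarantee. The error of the entire bag stays bounded as the bag grows, even when the predictions are nearly deterministic, some classes are rare, or the observed counts are very unlikely under the model. Our contributions are as follows.

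- We bound the distance between the RC and OT weights by $C(C-1)$ in summed total variation and by $20C$ in summed Kullback–Leibler divergence. Consequently, for a fixed number of classes, the two risks differ by $O(1/K)$ uniformly.
- We show that the OT objective plus one log-determinant equals the negative bag log-likelihood up to $9C$.
- We construct bags showing that the weight bounds have the optimal order for all $K\ge C\ge2$. We also show that neither RC_Approx nor OT with any other entropy factor has error bounded in $K$.

## 2 Formulations and Related Studies

In this section, we define the exact and approximate weights and review what is known about their distance. Logarithms are natural.

### 2.1 Exact Weights

Consider a bag $X=(X^{(1)},\dots,X^{(K)})$ whose label multiset $S$ has class counts $n=(n_1,\dots,n_C)$. Let $P$ be a $K\times C$ matrix whose row $P_k$ is a class distribution for $X^{(k)}$. It may be the true distribution or the output of any model.

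Draw $Y_k\sim P_k$ independently, and let $N$ be the vector of class counts. The bag likelihood is

$$
Z(P,n)=\Pr(N=n)=\sum_{y:\,N(y)=n}\ \prod_{k}P_{k,y_k}.
$$

Our only standing assumption is $Z(P,n)>0$. The RC weights and risk are

$$
W_{kc}=\Pr(Y_k=c\mid N=n),\qquad 
R_{rc}(f)=\mathbb E_{(X,S)}\Big[\frac1K\sum_{k,c}W_{kc}\,\ell(f(X^{(k)}),c)\Big].
$$

If the labels are conditionally independent with distributions $P_k$, then $R_{rc}$ equals the supervised risk $R$ [1]. The per-bag CC method of [1], with cross-entropy, uses the loss $-\log Z(P,n)$.

### 2.2 Approximate Weights

Let $\mathcal U(n)$ be the set of nonnegative $K\times C$ matrices with row sums $1$ and column sums $n$. The OT weights and objective value are

$$
Q=\operatorname*{argmin}_{T\in\mathcal U(n)}\sum_{k,c}T_{kc}\log\frac{T_{kc}}{P_{kc}},
\qquad 
\Phi=\sum_{k,c}Q_{kc}\log\frac{Q_{kc}}{P_{kc}}.
$$

This is optimal transport with cost $-\log P$ and entropy factor $1$. Each iteration of Sinkhorn's algorithm for it takes $O(KC)$ operations. We write $R_{ot}$ for the risk with $Q$ in place of $W$.

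RC_Approx replaces the count distribution of the other $K-1$ instances by a multinomial distribution. This gives

$$
\widetilde W_{kc}\ \propto\ \frac{P_{kc}\,n_c}{\frac1{K-1}\sum_{j\ne k}P_{jc}},\tag{1}
$$

normalized in each row.

We measure errors over the whole bag, without dividing by $K$:

$$
d(W,Q)=\frac12\sum_{k,c}|W_{kc}-Q_{kc}|,\qquad D(W,Q)=\sum_k \mathrm{KL}(W_k\,\|\,Q_k).
$$

Let $\Delta(K,C)$ be the supremum of $d(W,Q)$ over all $(P,n)$. Trivially $\Delta(K,C)\le K$.

### 2.3 Permanents and Conditional Sampling

Repeating column $c$ of $P$ exactly $n_c$ times gives a square matrix with permanent $Z(P,n)\prod_c n_c!$. The entries of $W$ are therefore sums of edge marginals of a weighted random perfect matching.

Suppose that $P$ is positive and every class is present. The van der Waerden inequality [4, 5] gives $Z(Q,n)\ge \frac{K!}{K^K}\prod_c \frac{n_c^{n_c}}{n_c!}$. Using $K!\ge (K/e)^K$ and $m!\le e\sqrt m\,(m/e)^m$, we obtain

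$$
-\log Z(Q,n)\le C+\frac C2\log\frac KC. \tag{2}
$$

The left side is the divergence of the joint posterior from $\bigotimes_kQ_k$, so it bounds $D$. Pinsker's inequality then gives $d=O\big(\sqrt{KC\log(eK/C)}\big)$. This is the best assumption-free bound that we know to follow from earlier work, and it grows with $K$. The logarithm in (2) is necessary, as the uniform matrix shows.

Anari et al. [6] proved that the scaled Sinkhorn and Bethe permanents are within a factor $\exp(O(C\log(K/C)))$ of the permanent for matrices of nonnegative rank $C$. They also showed that this order is tight for those two approximations. For general nonnegative matrices, Dong and Jain [7] give a deterministic $(1+\varepsilon)^K$ approximation.

Finer comparisons with Sinkhorn scaling are available under regularity conditions. McCullagh [8] derived a determinantal approximation for doubly stochastic matrices of moderate deviation. Harchaoui et al. [9] and Duan et al. [10] proved limit theorems for a fixed or convergent cost function.

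For $C=2$, the matrix $W$ consists of the inclusion probabilities of rejective sampling. Their comparison with $Q$ goes back to Hájek [11], and non-asymptotic bounds are given in [12]. Our contribution concerns general $C$. Within LLP, the cost of the exact multiclass likelihood continues to motivate alternative objectives, such as moment matching [13].

## 3 Per-Instance Weights

In this section, we bound the error of the OT weights and transfer the bounds to the risk.

### 3.1 Weight Estimation

**Theorem 3.1.** *For every $(P,n)$ and every class $c$,*

$$
\sum_k|W_{kc}-Q_{kc}|\le 2(C-1).
$$

*In particular, $d(W,Q)\le C(C-1)$.*

The proof is given in Appendix A.2. The OT weights satisfy the count constraints in expectation, whereas the posterior satisfies them exactly. We make the constraints exact one at a time and show that each step moves at most one unit of expected count. Eliminating one variable of a stable polynomial at a time is the scheme of Gurvits's proof of the van der Waerden inequality [14]. Here we track the means rather than the normalizing constant.

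The next theorem is stronger when $K$ is small compared with $C^3$.

**Theorem 3.2.** *For every $(P,n)$, we have $D(W,Q)\le 20C$. In particular, $d(W,Q)\le\sqrt{10KC}$.*

The proof is given in Appendix A.3. Thus, although the joint posterior can be at divergence of order $C\log(K/C)$ from $\bigotimes_k Q_k$, its marginals account for only $O(C)$ of this divergence.

### 3.2 Risk-Consistency and Label Recovery

**Corollary 3.3.** *Let $0\le\ell\le M$, and let both methods use the same probabilities $P$. For every data distribution and every $f$,*

$$
|R_{ot}(f)-R_{rc}(f)|\le \frac{M\Delta(K,C)}K\le M\min\Big\{\frac{C(C-1)}K,\sqrt{\frac{10C}{K}}\Big\}.
$$

*The same inequality holds for the empirical risks. If $P$ is the true distribution, the following also hold.*

1. *The inequality holds with $R$ in place of $R_{rc}$.*
2. *Given $(X,S)$, labeling each instance by $\operatorname{argmax}_cQ_{kc}$ makes at most $2C(C-1)$ more mistakes in expectation, over the whole bag, than the Bayes rule.*
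3. *Given $(X,S)$, the expected log-loss of $Q$ on the whole bag exceeds the optimum by at most $20C$.*

The proof is given in Appendix A.4. In particular, a minimizer of the empirical OT risk minimizes the empirical RC risk up to $2M\Delta(K,C)/K$.

## 4 Per-Bag Likelihood

In this section, we approximate the CC loss. Let

$$
L=\sum_k\big(\operatorname{diag}(Q_k)-Q_kQ_k^{\mathsf T}\big)
$$

be the $C\times C$ covariance matrix of the counts when the labels are drawn from $Q$.

**Theorem 4.1.** *For every $(P,n)$,*

$$
-3C\ \le\ -\log Z(P,n)-\Phi-\tfrac12\log\det(I+L)\ \le\ 9C.
$$

The proof is given in Appendix A.3, together with that of Theorem 3.2. It compares a bag with the bag obtained by duplicating every instance, and bounds the likelihood error and the weight error in terms of each other. Doubling was used for matching lower bounds by Csikvári [15]. The cosine integral and its expansion that we use are standard in counting Eulerian orientations [16, 17].

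Given $Q$, the correction costs $O(KC^2+C^3)$ operations. The theorem applies to any nonnegative matrix with $C$ distinct columns and positive permanent. For this class of matrices, it improves the factor $\exp(O(C\log(K/C)))$ of [6] to $\exp(O(C))$.

## 5 Limits of Approximation

In this section, we show that the weight bounds are sharp and that the choice of approximation matters.

### 5.1 Worst-Case Bags

**Theorem 5.1.** *For all $K\ge C\ge2$,*

$$
\frac1{96}\min\{C^2,\sqrt{KC}\}\ \le\ \Delta(K,C)\ \le\ \min\{C(C-1),\sqrt{10KC}\},
$$

*and the supremum of $D(W,Q)$ lies between $C/35$ and $20C$.*

The proof is given in Appendix A.5. In the extremal bags, each of about $C/2$ rare classes creates a constant discrepancy. The count constraints then force every discrepancy to travel along a chain of frequent classes. The worst-case error reaches its final order $C^2$ when $K$ is of order $C^3$.

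### 5.2 Other Approximations

**Proposition 5.2.** *Let $C=2$ and let $K$ be a multiple of $4$. Let half of the rows of $P$ be $(3/4,1/4)$ and the other half $(1/4,3/4)$.*

1. *If $n_1=3K/4$, then $d(W,\widetilde W)\ge K/20-O(1)$.*
2. *If $n$ is generated from $P$ itself, then $\mathbb E\,d(W,\widetilde W)=\Omega(\sqrt K)$.*
3. *Let $Q^\epsilon$ be the OT weights with a fixed entropy factor $\epsilon>0$, $\epsilon\neq1$. If $n_1=K/2$, then $d(W,Q^\epsilon)=\Omega(K)$.*

The proof is given in Appendix A.6. In all three cases, Theorem 3.1 gives $d(W,Q)\le2$.

## 6 Conclusion

We determined, up to universal constants, the worst-case distance between the exact RC weights and the Sinkhorn pseudo-labels. The distance is bounded independently of the bag size, as is the error of a determinant-corrected estimate of the CC loss. This supplies an approximation with guarantees for both methods of [1].

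The results hold at each fixed $P$ and do not address the convergence of training procedures that update $P$. The constants are not optimized and are conservative for small bags. The best constant in Theorem 3.1 and an extension of Theorem 4.1 to matrices of low nonnegative rank remain open.

## A Proofs

### A.1 Reduction to Positive Matrices

The definitions of $Z,W,Q,\Phi,L$ make sense for any nonnegative matrix $P$ with $Z(P,n)>0$, and we prove Theorems 3.1, 3.2 and 4.1 in this generality.

A class with $n_c=0$ can be deleted, because the corresponding columns of $W$, $Q$ and $L$ vanish. If only one class remains, then $W=Q$, $-\log Z=\Phi$ and $L=0$. We therefore assume $C\ge2$ and $n_c\ge1$ for all $c$.

Next, add $\eta>0$ to every entry of $P$ and let $\eta\to0$. The quantities $Z$ and $W$ converge to their original values. The perturbed optimal values are at most $\Phi$, so by lower semicontinuity every limit point of the perturbed minimizers solves the original problem. That problem has a unique minimizer by strict convexity. Hence $Q$, $\Phi$ and $L$ also converge. Since $D$ is lower semicontinuous, it suffices to treat positive $P$.

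For positive $P$, the minimizer has the form $Q_{kc}=a_kP_{kc}b_c$ with positive $a_k,b_c$. This scaling multiplies the weight of every labeling with counts $n$ by $\prod_ka_k\prod_cb_c^{n_c}=e^\Phi$. Thus $P$ and $Q$ have the same posterior, and

$$
-\log Z(P,n)=\Phi-\log Z(Q,n).\tag{3}
$$

In Appendices A.2 and A.3 we accordingly draw the labels from the positive matrix $Q$, so that $\mathbb EN=n$.

### A.2 Proof of Theorem 3.1

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Differentiation, positive rescaling of a variable, and setting a variable to a real value each produce a stable polynomial or zero [18, Lemma 2.4].

We call a vector $N$ of nonnegative integer random variables *stable* if $\mathbb E\prod_ix_i^{N_i}$ is a homogeneous stable polynomial. Homogeneity means that $\sum_iN_i$ is constant. By the closure properties above, stability is preserved by conditioning on the value of a coordinate. It is also preserved by *tilting*, that is, reweighting the law by $\exp(\sum_i\theta_iN_i)$.

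**Lemma A.1.** *Let $N$ be stable and $i\ne j$. Then $N_j$ is distributed as $\Xi=s+\sum_l\xi_l$, where $s$ is an integer and the $\xi_l$ are independent Bernoulli variables with parameters $p_l\in(0,1)$. Moreover, there are $\beta\in\mathbb R$ and $\lambda_l\ge0$ such that, on the support of $N_j$,*

$$
\mathbb E[N_i\mid N_j=m]=\beta+\sum_l\lambda_l\Pr(\xi_l=0\mid \Xi=m).\tag{4}
$$

*In particular, $\operatorname{Cov}(N_i,N_j)=-\sum_l\lambda_lp_l(1-p_l)\le0$.*

*Proof.* The polynomial $h(x,t)=\mathbb E[x^{N_j}t^{N_i}]$ is stable. Hence $a(x)=h(x,1)$ has only real, nonpositive roots, and

$$
a(x)=x^s\prod_l(q_l+p_lx),\qquad q_l=1-p_l.
$$

Let $b(x)=\partial_th(x,1)=\mathbb E[N_ix^{N_j}]$. For $\operatorname{Im}x>0$, the roots $t_r$ of $h(x,\cdot)$ satisfy $\operatorname{Im}t_r\le0$ and $t_r\ne1$. Therefore $b(x)/a(x)=\sum_r(1-t_r)^{-1}$ has nonpositive imaginary part.

A real rational function with this property has the form $\beta-\alpha x+\sum_r\omega_r/(x-x_r)$, with real poles $x_r$ and $\alpha,\omega_r\ge0$. On $(0,\infty)$, the function $b/a$ is a mean of $N_i$ under a tilt and is therefore bounded. Thus $\alpha=0$ and there is no pole at $0$. The remaining poles are zeros of $a$, so

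$$
b(x)=\beta a(x)+\sum_l\lambda_l\frac{q_l\,a(x)}{q_l+p_lx}
=\beta\,\mathbb E[x^{\Xi}]+\sum_l\lambda_l\,\mathbb E[(1-\xi_l)x^{\Xi}]
$$

with $\lambda_l\ge0$. Comparing coefficients gives (4). $\square$

**Lemma A.2.** *Let $N$ be stable, and suppose that $m=\mathbb EN_j$ is an integer. Then $\Pr(N_j=m)>0$, and the numbers $\delta_i=\mathbb E[N_i\mid N_j=m]-\mathbb EN_i$ satisfy*

$$
\sum_i(\delta_i)_+=\sum_i(\delta_i)_-\le1.
$$

*Proof.* We may assume that $N_j$ is not constant. Its support is an integer interval, so it contains $m$ and $m+1$. Fix $i\ne j$ and use the notation of Lemma A.1. Let $A_l$ be the mass function of $\Xi-\xi_l$. Then

$$
\pi_l(r):=\Pr(\xi_l=0\mid\Xi=r)=\frac{q_lA_l(r)}{q_lA_l(r)+p_lA_l(r-1)}.
$$

The mass function of a sum of independent Bernoulli variables is log-concave, and by Darroch's theorem [19] each of its modes is within distance $1$ of its mean.

Log-concavity gives $\pi_l(m+1)\le\pi_l(m)$. The mean of $A_l$ is $m-p_l<m$, so its modes are at most $m$. Hence $A_l(m+1)\le A_l(m)$, which gives $\pi_l(m+1)\le q_l$.

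Since $\mathbb EN_i=\beta+\sum_l\lambda_lq_l$, Eq. (4) yields

$$
\mathbb E[N_i\mid N_j=m+1]\le\min\big\{\mathbb E[N_i\mid N_j=m],\ \mathbb EN_i\big\}.
$$

It follows that

$$
(\delta_i)_+\le \mathbb E[N_i\mid N_j=m]-\mathbb E[N_i\mid N_j=m+1].
$$

The right sides sum to $1$ over $i\ne j$, because $\sum_iN_i$ is constant. Finally, $\delta_j=0$ and $\sum_i\delta_i=0$. $\square$

**Lemma A.3.** *Let $N$ be stable, with all coordinates outside $B\cup\{u,v\}$ constant. Suppose that the support of $N_B$ affinely spans $\mathbb R^B$. For $\alpha$ in the interior of its convex hull, let $F(\alpha)$ be the mean of $N_u$ under the unique tilt in the coordinates $B$ for which $\mathbb EN_B=\alpha$. Then $-1\le\partial F/\partial\alpha_b\le0$ for all $b\in B$.*

*Proof.* The existence, uniqueness and smoothness of the tilt are standard facts about exponential families with finite support. Under this tilt, let $\Sigma=\operatorname{Cov}(N_B)$, and put

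$$
h_u=-\Sigma^{-1}\operatorname{Cov}(N_B,N_u),\qquad h_v=-\Sigma^{-1}\operatorname{Cov}(N_B,N_v).
$$

The chain rule gives $\nabla F=-h_u$.

By Lemma A.1, the positive definite matrix $\Sigma$ has nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The same lemma then gives $h_u,h_v\ge0$. Since $N_u+N_v+\sum_{b\in B}N_b$ is constant, $h_u+h_v=\Sigma^{-1}\Sigma\mathbf 1=\mathbf 1$. $\square$

We now prove the theorem for the class $c=C$, which loses no generality. Fix $U\subseteq\{1,\dots,K\}$ and split this class into

$$
N_u=\#\{k\in U:Y_k=C\},\qquad N_v=\#\{k\notin U:Y_k=C\}.
$$

The law $\nu_0$ of $(N_1,\dots,N_{C-1},N_u,N_v)$ is stable, since its generating polynomial is a product of nonzero linear forms with nonnegative coefficients.

For $1\le j\le C-1$, define $\nu_j$ as follows. Condition $\nu_0$ on $N_b=n_b$ for all $b\le j$. Then tilt in the coordinates $B_j=\{j+1,\dots,C-1\}$ so that their means are $n_{B_j}$. This tilt exists: since $Q$ is positive, the conditional support of $N_{B_j}$ consists of all lattice points of the simplex

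$$
\Big\{x\ge0:\ \sum_{b\in B_j}x_b\le n_{j+1}+\dots+n_C\Big\},
$$

and $n_{B_j}$ is an interior point because all counts are positive. For $j=C-1$ there is no tilt, and $\nu_{C-1}$ is the law under the posterior. Every $\nu_j$ is stable.

Under $\nu_{j-1}$ we have $\mathbb EN_j=n_j$. Condition $\nu_{j-1}$ on $N_j=n_j$, and let $\delta$ be the resulting change of the mean vector. The conditioned law is a tilt of $\nu_j$ in the coordinates $B_j$, with means $n_{B_j}+\delta_{B_j}$. Integrating Lemma A.3 along the segment from this point to $n_{B_j}$ gives

$$
\mathbb E_{\nu_j}N_u-\mathbb E_{\nu_{j-1}}N_u=\delta_u+\sum_{b\in B_j}\bar h_b\delta_b
\qquad\text{for some }\bar h_b\in[0,1].
$$

By Lemma A.2, the right side lies in $[-1,1]$. Summing over $j$ gives

$$
\Big|\sum_{k\in U}(W_{kC}-Q_{kC})\Big|\le C-1.
$$

Take $U=\{k:W_{kC}>Q_{kC}\}$ and then its complement. This proves the bound for one class, and summing over the classes gives $d\le C(C-1)$. $\square$

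### A.3 Proofs of Theorems 3.2 and 4.1

For a positive semidefinite $C\times C$ matrix $A$, define

$$
\Psi(A)=\int_{[-1/2,1/2]^C}e^{-v^{\mathsf T}Av}\,dv\ \le 1.
$$

A change of variables gives

$$
\Psi(aA)\ge a^{-C/2}\Psi(A)\qquad(a\ge1).\tag{5}
$$

We will bound the quantity

$$
\gamma=\log\frac{\Psi(L)}{Z(Q,n)}.
$$

Throughout, we use the identities

$$
\theta^{\mathsf T}L\theta=\sum_k\operatorname{Var}_{c\sim Q_k}(\theta_c)=\frac12\sum_{k,a,b}Q_{ka}Q_{kb}(\theta_a-\theta_b)^2.
$$

**Lemma A.4.** *If $Q'$ is row-stochastic and $Q'\ge Q/2$ entrywise, then $Z(Q',n)\le32^{C/2}\Psi(L)$.*

*Proof.* Put

$$
E(\theta)=\sum_{k,a,b}Q_{ka}Q_{kb}\big(1-\cos(\theta_a-\theta_b)\big).
$$

For each row,

$$
\Big|\sum_cQ'_{kc}e^{i\theta_c}\Big|^2=1-\sum_{a,b}Q'_{ka}Q'_{kb}\big(1-\cos(\theta_a-\theta_b)\big).
$$

Fourier inversion and $1-x\le e^{-x}$ therefore give

$$
Z(Q',n)\le(2\pi)^{-C}\int_{[-\pi,\pi]^C}e^{-E(\theta)/8}\,d\theta.
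$$

Divide the domain into $4^C$ closed cubes of side $\pi/2$. In one such cube, let $\theta'$ minimize $E$. Since $1-\cos x=2\sin^2(x/2)$ and $|\sin(x-y)|\le|\sin x|+|\sin y|$, every $\theta$ in the cube satisfies

$$
E(\theta-\theta')\le2E(\theta)+2E(\theta')\le4E(\theta).
$$

The vector $w=\theta-\theta'$ lies in $[-\pi/2,\pi/2]^C$. The inequality $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$ gives $E(w)\ge(4/\pi^2)\,w^{\mathsf T}Lw$. Hence the integral over the cube is at most

$$
\int_{[-\pi/2,\pi/2]^C}e^{-w^{\mathsf T}Lw/(8\pi^2)}\,dw=\pi^C\Psi(L/8).
$$

Thus $Z(Q',n)\le2^C\Psi(L/8)$, and (5) completes the proof. $\square$

**Lemma A.5.** *We have $D(W,Q)\le2\gamma+C\log32$.*

*Proof.* Let $Q'=(W+Q)/2$. Jensen's inequality under the posterior gives

$$
\log\frac{Z(Q',n)}{Z(Q,n)}
=\log\mathbb E\Big[\prod_k\frac{Q'_{k,Y_k}}{Q_{k,Y_k}}\ \Big|\ N=n\Big]
\ge\sum_k\big(\mathrm{KL}(W_k\|Q_k)-\mathrm{KL}(W_k\|Q'_k)\big).
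$$

By convexity, $\mathrm{KL}(W_k\|Q'_k)\le\frac12\mathrm{KL}(W_k\|Q_k)$, so the right side is at least $D/2$. By Lemma A.4, the left side is at most $\gamma+\frac C2\log32$. $\square$

Now consider the bag in which every row of $Q$ is repeated $m$ times and the counts are $mn$. This matrix is its own OT solution, and its covariance matrix is $mL$. Let $Z_m$, $\gamma_m$ and $D_m$ be its likelihood and its values of $\gamma$ and $D$.

**Lemma A.6.** *We have $2\gamma_1\le\gamma_2+\frac14D_2+C\log(8\pi)$.*

*Proof.* Let $Y,Y'$ be independent labelings drawn from $Q$, with counts $N,N'$. Let $\mathcal E$ be the event $N+N'=2n$. Then $\Pr(\mathcal E)=Z_2$ and $Z_1^2=\Pr(\mathcal E,\ N=N')$.

Swapping $Y_k$ and $Y'_k$ for any set of indices $k$ preserves both the joint law and $\mathcal E$. Write the indicator of $N=N'$ as a Fourier integral and average over all swaps. This gives

$$
Z_1^2=(2\pi)^{-C}Z_2\ \mathbb E[J(\pi)\mid\mathcal E],
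\qquad
J(s)=\int_{[-s,s]^C}\prod_k\cos(\theta_{Y_k}-\theta_{Y'_k})\,d\theta.
$$

We claim that on $\mathcal E$ the function $J$ is nondecreasing in $s$. Expand each factor as $\cos\theta_{Y_k}\cos\theta_{Y'_k}+\sin\theta_{Y_k}\sin\theta_{Y'_k}$. Class $c$ occurs exactly $2n_c$ times among the labels. Each term of the expansion therefore has the form

$$
\prod_c(\sin\theta_c)^{a_c}(\cos\theta_c)^{2n_c-a_c}.
$$

If some $a_c$ is odd, the integral of this term over $[-s,s]^C$ is zero. Otherwise the term is nonnegative everywhere. This proves the claim.

Set $t=1/\sqrt8$. We replace $J(\pi)$ by $J(t/2)$, use $\cos x\ge e^{-x^2}$ for $|x|\le1$, and apply Jensen's inequality:

$$
Z_1^2\ge(2\pi)^{-C}Z_2\int_{[-t/2,t/2]^C}
\exp\Big(-\sum_k\mathbb E\big[(\theta_{Y_k}-\theta_{Y'_k})^2\mid\mathcal E\big]\Big)\,d\theta.\tag{6}
$$

Given $\mathcal E$, the labels $Y_k$ and $Y'_k$ have a common law $W'_k$. These laws are the exact weights of the doubled bag, so $D_2=2\sum_k\mathrm{KL}(W'_k\|Q_k)$.

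Fix $\theta$ in the domain of (6), and put $\bar\theta_k=\sum_cQ_{kc}\theta_c$. The function $\varphi(c)=(\theta_c-\bar\theta_k)^2/t^2$ takes values in $[0,1]$. The variational inequality for relative entropy and $e^\varphi\le1+2\varphi$ give

$$
\mathbb E_{W'_k}\varphi\le\mathrm{KL}(W'_k\|Q_k)+\log\mathbb E_{Q_k}e^\varphi
\le\mathrm{KL}(W'_k\|Q_k)+2\,\mathbb E_{Q_k}\varphi.
$$

Consequently,

$$
\sum_k\mathbb E\big[(\theta_{Y_k}-\theta_{Y'_k})^2\mid\mathcal E\big]
\le4\sum_k\mathbb E_{c\sim W'_k}(\theta_c-\bar\theta_k)^2
\le2t^2D_2+8\,\theta^{\mathsf T}L\theta.
$$

Substituting $\theta=tv$ in (6), and using $8t^2=1$, we obtain

$$
Z_1^2\ge\Big(\frac t{2\pi}\Big)^CZ_2\,e^{-D_2/4}\,\Psi(L).
$$

Finally, $Z_1=e^{-\gamma_1}\Psi(L)$, and $Z_2=e^{-\gamma_2}\Psi(2L)\ge2^{-C/2}e^{-\gamma_2}\Psi(L)$ by (5). The lemma follows because $2\pi\sqrt2/t=8\pi$. $\square$

Apply Lemma A.6 to the $m$-fold bag and Lemma A.5 to the $2m$-fold bag. For every $m$, this gives

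$$
\gamma_m\le\frac34\gamma_{2m}+\frac C2\Big(\log(8\pi)+\frac14\log32\Big).
$$

By (2) and $\Psi\le1$, we have $\gamma_m\le C+\frac C2\log(mK/C)$. Iterate the recursion along $m=1,2,4,\dots$. The remainder $(3/4)^j\gamma_{2^j}$ is bounded above by a quantity that tends to zero, so

$$
\gamma_1\le2C\Big(\log(8\pi)+\frac14\log32\Big)<8.2\,C.\tag{7}
$$

Lemma A.5 now gives $D\le(16.4+\log32)\,C<20C$. Pinsker's inequality and the Cauchy–Schwarz inequality give $d\le\sqrt{KD/2}\le\sqrt{10KC}$. This proves Theorem 3.2.

For Theorem 4.1, we use

$$
e^{-C/4}\le\Psi(L)\sqrt{\det(I+L)}\le e^{C/4}\pi^{C/2}.\tag{8}
$$

The upper bound follows from $\|v\|^2\le C/4$ on the cube and the Gaussian integral of $e^{-v^{\mathsf T}(I+L)v}$ over $\mathbb R^C$.

For the lower bound, let $G$ be a centered Gaussian vector with covariance $\frac12(I+L)^{-1}$. Then

$$
\Psi(L)\ge\pi^{C/2}\det(I+L)^{-1/2}\,\Pr\big(G\in[-\tfrac12,\tfrac12]^C\big).
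$$

By Anderson's inequality [20], increasing the covariance of a centered Gaussian vector in the semidefinite order cannot increase the probability of a symmetric convex set. Comparing with covariance $\frac12I$ shows that the last probability is at least $\pi^{-C/2}e^{-C/4}$. This proves (8).

Lemma A.4 with $Q'=Q$ and (7) give $-\frac C2\log32\le\gamma_1\le8.2\,C$. Combining these bounds with (8) and $-\log Z(Q,n)=\gamma_1-\log\Psi(L)$, we find

$$
-3C\le-\log Z(Q,n)-\tfrac12\log\det(I+L)\le9C.
$$

Eq. (3) completes the proof. $\square$

### A.4 Proof of Corollary 3.3

For a function with values in $[0,M]$, the expectations under $W_k$ and $Q_k$ differ by at most $\frac M2\|W_k-Q_k\|_1$. Thus the two losses differ by at most $M\,d(W,Q)/K$ on every bag. Averaging proves the risk bounds, and item 1 follows from $R_{rc}=R$.

If $c$ maximizes $W_k$ and $c'$ maximizes $Q_k$, then $W_{kc}-W_{kc'}\le\|W_k-Q_k\|_1$. Summing over $k$ and applying Theorem 3.1 gives item 2.

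The excess log-loss is exactly $D(W,Q)$, so Theorem 3.2 gives item 3. $\square$

### A.5 Proof of Theorem 5.1

The upper bounds are Theorems 3.1 and 3.2. For the lower bounds, we can add absent classes and instances with deterministic labels without changing $d$ or $D$. It is therefore enough to use at most $K$ rows and $C$ classes.

In both constructions below, $n$ is the vector of column sums of $P$, so $Q=P$.

**Independent pairs.** Take a class $0$ and $r=\lfloor C/2\rfloor\ge C/3$ rare classes. For each rare class $g$, take two rows supported on $\{g,0\}$, with probabilities $2/3$ and $1/3$ on $g$.

Then $n_g=1$, and the posterior probabilities of $g$ for these two rows are $4/5$ and $1/5$. Hence

$$
d=\frac{4r}{15}\ge\frac{4C}{45},\qquad
D=2r\Big(\frac45\log\frac65+\frac15\log\frac35\Big)\ge\frac C{35}.
$$

This proves the lower bound on $D$. It also proves the lower bound on $\Delta$ when $C<6$ or $K<4C$, since then $\min\{C^2,\sqrt{KC}\}\le5C$.

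**Pairs joined by a chain.** Let $r$ be a positive multiple of $3$, let $s\ge1$, and put $m=6rs$. Take chain classes $0,1,\dots,s$ and $r$ rare classes, with the following rows.

- For each $i=1,\dots,s$, take $m$ rows that are uniform on $\{i-1,i\}$.
- For each rare class $g$, take a first row with probability $2/3$ on $g$ and $1/3$ on $0$.
- For each rare class $g$, take a second row with probability $1/3$ on $g$ and $2/3$ on $s$.

There are $6rs^2+2r\le8rs^2$ rows and $r+s+1$ classes. The column sums are the integers

$$
n_g=1,\qquad n_0=\frac m2+\frac r3,\qquad n_s=\frac m2+\frac{2r}3,\qquad n_i=m\quad(0<i<s).
$$

Given $N=n$, exactly one row takes each rare class. Let $H$ be the number of rare classes taken by their first row. The constraints at classes $0,1,\dots,s-1$ force exactly $m/2+H-2r/3$ of the $m$ rows on each link $\{i-1,i\}$ to take the label $i-1$. The constraint at class $s$ then holds automatically. Therefore

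$$
\Pr(H=h\mid N=n)\ \propto\ \binom rh\,4^h\binom m{m/2+h-2r/3}^{s},\qquad0\le h\le r.
$$

For $h<r$, put $z=h-2r/3\le r/3-1$. When $h$ increases by one, the last binomial coefficient is multiplied by $(m/2-z)/(m/2+z+1)$. This ratio is at least $1$ if $z<0$, and at least $1-2/(9s)$ otherwise. Its $s$th power is thus at least $7/9>3/4$, and

$$
\frac{\Pr(H=h+1\mid N=n)}{\Pr(H=h\mid N=n)}\ge\frac{3(r-h)}{h+1}.
$$

The right side is the corresponding ratio for $\operatorname{Bin}(r,3/4)$. Likelihood-ratio domination implies stochastic domination, so $\mathbb E[H\mid N=n]-2r/3\ge r/12$.

Each of the $s$ links contributes at least this difference to $d(W,Q)$. So does the group of first rows, and so does the group of second rows. Hence

$$
d(W,Q)\ge\frac{(s+2)\,r}{12}.
$$

For $C\ge6$ and $K\ge4C$, choose

$$
r=3\lfloor C/6\rfloor,\qquad s=\min\Big\{\lfloor C/2\rfloor-1,\ \big\lfloor\sqrt{K/(4C)}\big\rfloor\Big\}.
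$$

Then $C/4\le r\le C/2$, $s\ge1$, $r+s+1\le C$ and $8rs^2\le K$. Moreover, $s+2\ge\frac12\min\{C,\sqrt{K/C}\}$. It follows that $d\ge\frac1{96}\min\{C^2,\sqrt{KC}\}$. $\square$

### A.6 Proof of Proposition 5.2

Put $x=n_1/K$. Every denominator in (1) equals $1/2+O(1/K)$. Uniformly in $x$, the two types of rows therefore have

$$
\widetilde W_{k1}=\frac{3x}{1+2x}+O(1/K)\qquad\text{and}\qquad\widetilde W_{k1}=\frac{x}{3-2x}+O(1/K).
$$

Since $\sum_kW_{k1}=n_1$,

$$
d(W,\widetilde W)\ge\Big|\sum_k\widetilde W_{k1}-n_1\Big|\ge K|\psi(x)|-O(1),
\qquad
\psi(x)=\frac{2x(1-x)(1-2x)}{(1+2x)(3-2x)}.
$$

Item 1 follows from $\psi(3/4)=-1/20$.

For item 2, the central limit theorem gives $\sqrt K(x-1/2)\Rightarrow\mathcal N(0,3/16)$. We have $\psi(1/2)=0$ and $\psi'(1/2)=-1/4$. The delta method and Fatou's lemma then give $\liminf_{K}\sqrt K\,\mathbb E|\psi(x)|>0$.

For item 3, $Q^\epsilon$ is the Sinkhorn scaling of the entrywise power $P^{1/\epsilon}$. Its rows are $(\sigma,1-\sigma)$ and $(1-\sigma,\sigma)$, where $\sigma=3^{1/\epsilon}/(1+3^{1/\epsilon})\ne3/4$. Here $Q=P$, so Theorem 3.1 and the triangle inequality give

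$$
d(W,Q^\epsilon)\ge K\,|\sigma-3/4|-2.\qquad\square
$$
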